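# Sharp Particle Estimates in a Mixing Absorbing Medium

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study interacting particle approximations of the quasi-stationary distribution of a time homogeneous killed Markov chain. Suppose that its kernel satisfies $Q^m(x,\cdot)\ge\delta\,Q^m(y,\cdot)$, and that survival probabilities over fewer than $m$ steps are also comparable within the factor $\delta$. For the model with repulsive obstacles and any number $N$ of particles, the mean square error at equilibrium is at most an absolute constant times $m/(\delta N)$. After a burn-in of order $(m/\delta)\log N$, this bound holds on average over $O(m/\delta)$ generations, and at each single time if $N$ exceeds a polynomial threshold. For $\delta\le1/2$, the orders of the error and of the burn-in are both attained. Over exponentially long horizons, the averaged bound extends to particles killed by hard obstacles, with $N$ replaced by the least mean number of survivors. The proofs rest on an entropy inequality for the backward chain.

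## INTRODUCTION

Let $X_n$ be a Markov chain with transition $M$, killed at each step with probability $1-G(X_n)$, and let $\zeta$ be its lifetime. The zeros of $G$ are the hard obstacles. On the set $S=\{G>0\}$ the motion is described by the kernel
$$Q(x,dy)=M(x,dy)G(y)=G'(x)M'(x,dy),\qquad G'=M(G).$$
Del Moral and Doucet[1] showed that $\mathrm{Law}(X_n\mid\zeta>n)$ converges to a distribution $\mu$ as soon as
$$G'(x)\ge r\,G'(y)\quad\text{and}\quad Q^m(x,\cdot)\ge\delta\,Q^m(y,\cdot).$$
They approximated $\mu$ by the occupation measure $\mu_n^N$ of $N$ particles with selection function $G'$ and mutation kernel $M'$. Under the stronger condition $M'^m(x,\cdot)\ge\varepsilon M'^m(y,\cdot)$, their Theorem 2 bounds the error by $c(m)/\sqrt N$ for all $n\ge d(m)\log N$, where $c(m)^2$ is of order $m^2\varepsilon^{-8}r^{2-6m}$.

The exponent of $N$ cannot be improved. The number of particles needed is therefore governed by $c(m)^2$, which is the subject of this article. Uniform estimates of this kind go back to Ref.[2]. For $m=1$, Theorem 7.4.4 of Ref.[3] gives the order $\varepsilon^{-6}r^{-2}$, and Ref.[4] bounds the mean squared Hellinger distance between particle predictors by a multiple of $\varepsilon^{-8}r^{-4}/N$. The best constants we know of are those of the concentration inequalities in Refs.[5,6], whose leading term is of order $m\varepsilon^{-4}r^{1-3m}$. Other works widen the class of models without seeking optimal constants. See Ref.[7] for the conditioned chain, Ref.[8] for continuous time, Ref.[9] for Lyapunov conditions and Ref.[10] for populations that may die out.

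We introduce a constant $\kappa$ which is at most $2m/\delta$ when the survival probabilities over fewer than $m$ steps are comparable within the factor $\delta$. Under the hypotheses of Theorem 2 of Ref.[1],
$$\kappa\le 2m\,\varepsilon^{-1}r^{-m}.$$
Let $d=\lceil 8m/\delta\rceil$ and $0\le f\le1$. Under the condition on $(G',Q)$ above, we prove that for every $N$ and every initial configuration
$$\sup_{n\ge 2m+d\log N}\ \frac1d\sum_{t=n}^{n+d-1}\mathbb E\big(\mu_t^N(f)-\mu(f)\big)^2\le\frac{210\,\kappa}{N}.$$
For $p\ge2$ and $N\ge C(p\kappa)^{15}$, with $C$ an absolute constant, no time average is needed:
$$\sup_{n\ge d\log N}\ \mathbb E\big(|\mu_n^N(f)-\mu(f)|^p\big)^{1/p}\le C\sqrt{p\kappa/N}.$$
Behind the first estimate is a bound on whole distributions. At equilibrium, and for $N\ge120m/\delta$, the mean relative entropy of $\mu$ with respect to the $m$-step prediction of the particle system is at most $36m/(\delta N)$. We also prove the averaged estimate, over exponentially long horizons, for the second model of Ref.[1], in which particles die on the hard obstacles.

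For proportional selection and $\delta\le 1/2$, we show that the orders $\min(1,m/(\delta N))$ of the error and $m/\delta$ of $d$ are attained. In terms of $(\varepsilon,r)$, with $\varepsilon\le1/2$, the worst-case constant lies between $\varepsilon^{-1}\max(m,r^{-m})$ and $\varepsilon^{-1}m\,r^{-m}$, up to absolute factors. The powers of $\varepsilon$ and $r$ are thus the right ones, although a factor $\min(m,r^{-m})$ remains undecided. For $N$ below the polynomial threshold, we remove the time average only at the price of a much longer burn-in.

The classical arguments bound the effect of each sampling error separately, as a ratio of survival probabilities times a contraction coefficient. We balance instead the entropy created by sampling against the entropy dissipated by the flow. Both turn out to be proportional to the stationary regeneration rate of the backward chain, and this rate cancels. The argument depends on time homogeneity, and we claim nothing for time dependent media.

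Several tools are borrowed. Relative entropies built on the eigenelements are the Lyapunov functions of Ref.[11] for deterministic growth models. Backward kernels were used for particle models in Ref.[12]. A relaxation rate linear in $\delta$ for the flow itself goes back to Birkhoff[13], and the second moment recursion in Lemma 4 is of the type used in Ref.[14].

## MIXING MEDIA

The state space $E$ is a standard Borel space, $G:E\to[0,1]$ is measurable, and $M(x,S)>0$ for every $x\in S$. For $\rho\in\mathcal P(S)$ we put $\Phi(\rho)=\rho Q/\rho Q(1)$, and $\Phi_j$ is the $j$-th iterate of $\Phi$. The following condition of Ref.[1] is in force throughout.

**Assumption $(G',Q')_m$.** For some $m\ge1$ and $r,\delta\in(0,1]$, and all $x,y\in S$,
$$G'(x)\ge rG'(y),\qquad Q^m(x,\cdot)\ge\delta\,Q^m(y,\cdot).$$

By Theorem 1 of Ref.[1], $\Phi$ has a unique fixed point $\mu$. It satisfies $\mu Q=\lambda\mu$, where $\lambda=\mu(G')$ is the exponential of the logarithmic Lyapunov exponent. We define
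$$g_j=\sup_{x,y\in S}\frac{Q^j(1)(x)}{Q^j(1)(y)},\qquad \Gamma=\sum_{j=0}^{m-1}g_j,\qquad \kappa=\Gamma+\frac m\delta,\qquad d=\Big\lceil\frac{8m}\delta\Big\rceil .$$
We have $g_j\le r^{-j}$ for all $j$, and $g_j\le1/\delta$ for $j\ge m$. In particular $g_j\le\kappa$ for all $j$.

If $g_j\le1/\delta$ also for $j<m$, then $\kappa\le2m/\delta$. This is automatic for $m=1$. It also holds under the next condition, which implies $(G',Q')_m$ with $\delta=\varepsilon r^m$ by Proposition 1 of Ref.[1].

**Assumption $(G',M')_m$.** For all $x,y\in S$, $G'(x)\ge rG'(y)$ and $M'^m(x,\cdot)\ge\varepsilon M'^m(y,\cdot)$.

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the $\mathbb L_p$ norm of a random variable, and $H(\mu\,|\,\rho)=\mu(\log d\mu/d\rho)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## BACKWARD FEYNMAN-KAC REPRESENTATION

Set $T=Q/\lambda$ and $h_j=T^j(1)$. Then $\mu T=\mu$ and $\mu(h_j)=1$, so that $h_j\le g_j\le\kappa$. Integrating the mixing condition against $\mu$ gives
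$$\delta\mu\le T^m(x,\cdot)\le\mu/\delta.\tag{1}$$

**Lemma 1.** *There is a function $h$ with $Th=h$, $\mu(h)=1$ and $\delta\le h\le1/\delta$, such that for all bounded $v$ and all $j\ge0$*
$$\|T^jv-\mu(v)h\|\le C\kappa\,e^{-\delta j/m}\|v\|.$$

*Proof.* If $\mu(v)=0$, then (1) gives $|T^mv|\le T^m|v|-\delta\mu|v|$, hence $\mu|T^mv|\le(1-\delta)\mu|v|$. Since $T$ does not increase the $\mathbb L_1(\mu)$ norm, the upper bound in (1) yields
$$\|T^jv\|\le\delta^{-1}(1-\delta)^{\lfloor j/m\rfloor-1}\mu|v|\qquad(j\ge m).$$
Applied to $h_1-1$, this shows that $h_j$ converges uniformly to a function $h$ with the first three properties. Applied to $v-\mu(v)h$, it gives the estimate for $j\ge m$. For $j<m$ use $h_j\le\kappa$ and $h\le\kappa$. ∎

The backward chain is the Markov kernel $B$ defined by
$$\mu(dx)\,T(x,dy)=\mu(dy)\,B(y,dx).$$
Thus $(g\mu)T=(Bg)\mu$ for bounded $g$. The probability measure $\pi=h\mu$ is $B$-invariant, because $\pi(Bg)=(g\mu)(Th)=\pi(g)$.

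Let $k(x,y)$ be a jointly measurable density of $T^m(x,\cdot)$ with respect to $\mu$. Let $s$ be the essential infimum of the family $k(x,\cdot)$, $x\in S$. For each $x$, the mixing condition gives $s\le k(x,\cdot)\le s/\delta$ almost everywhere. Moreover $\int\mu(dx)k(x,\cdot)=1$ almost everywhere. After truncating $s$ and $k$, we may therefore assume that, everywhere,
$$\delta\le s\le1,\qquad s(y)\le k(x,y)\le s(y)/\delta .$$
We have $B^m(y,dx)=k(x,y)\mu(dx)$ for almost every $y$, and $h(x)=T^mh(x)=\pi(k(x,\cdot))$. Hence
$$B^m(y,\cdot)\ge s(y)\,\mu\quad\text{for a.e. }y,\qquad h\le\pi(s)/\delta.\tag{2}$$
The number $\pi(s)\ge\delta$ is the regeneration rate mentioned in the introduction.

The function $k_i(x,\cdot)=B^i(k(x,\cdot))$ is a density of $T^{m+i}(x,\cdot)$. Writing $\rho k_i=\int\rho(dx)k_i(x,\cdot)$, we have
$$B^is\le k_i(x,\cdot)\le B^is/\delta,\qquad(\rho T)k_i=\rho k_{i+1}\ \text{ a.e.},\qquad\pi(\rho k_i)=\rho(h).\tag{3}$$

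The cancellation of $\pi(s)$ is seen most easily on the quantity
$$\sigma^2(f)=\sum_{j\ge0}\mu\big([T^j(f-\mu(f))]^2\big).$$
By Theorem 4 below, this is the asymptotic variance under proportional selection.

**Theorem 1.** *For every bounded $f$, we have $\sigma^2(f)\le\kappa\,\mathrm{Var}_\mu(f)$.*

*Proof.* Assume $\mu(f)=0$. Since $(T^jf)^2\le h_j\,T^j(f^2)$, the terms with $j<m$ contribute at most $\Gamma\mu(f^2)$.

For bounded $g$, (2) gives
$$\mathrm{Var}_\pi(g)-\mathrm{Var}_\pi(B^mg)=\int\pi(dy)B^m(y,dz)\,(g(z)-B^mg(y))^2\ge\pi(s)\mathrm{Var}_\mu(g).$$
We apply this to $B^ig$ and sum over $i$:
$$\pi(s)\sum_{i\ge0}\mathrm{Var}_\mu(B^ig)\le\sum_{i<m}\mathrm{Var}_\pi(B^ig)\le m\,\pi(g^2).$$
Take $g=k(x,\cdot)$. Then $T^{m+i}f(x)=\mu(fB^ig)$ and $g^2\le s\,k(x,\cdot)/\delta$. By the Cauchy–Schwarz inequality,
$$\sum_{i\ge0}(T^{m+i}f(x))^2\le\mu(f^2)\,\frac m\delta\,\frac{\pi(s\,k(x,\cdot))}{\pi(s)}.$$
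The last fraction integrates to $1$ against $\mu(dx)$. ∎

For finite $N$ we need a nonlinear version of this argument that is insensitive to normalization. For $g$ bounded and bounded away from zero, and $\rho\in\mathcal P(S)$, put
$$J_\rho(g)=\log\rho(g)-\rho(\log g),\qquad\psi(t)=t-1-\log t\ge0 .$$
For all $b,t>0$ we have
$$\rho(\psi(g/b))=J_\rho(g)+\psi(\rho(g)/b),\qquad t\le2\psi(t)+\tfrac32 .\tag{4}$$
The inequality follows from $\psi(t/2)\ge0$. We define
$$V_i(\rho)=J_\pi(\rho k_i)=\pi\Big(\log\frac{\rho(h)}{\rho k_i}\Big),\qquad D(\rho)=V_0(\rho)-V_m(\rho),\qquad A_i(\rho)=\pi\Big(\frac{B^is}{\rho k_i}\Big).$$
Here $V_0$ is the Lyapunov function and $D$ is its dissipation over $m$ steps. The functionals $A_i$ will measure the sampling noise. By (3) and the bounds on $h$ and $s$,
$$V_i(\Phi(\rho))=V_{i+1}(\rho),\qquad0\le V_0\le2\log(1/\delta),\qquad A_i\le1 .$$

**Lemma 2.** *For every $\rho\in\mathcal P(S)$ and $0\le i<m$,*
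$$\delta V_0(\rho)\le\pi(s)\,H(\mu\,|\,\Phi_m(\rho))\le D(\rho),\tag{5}$$
$$A_0(\Phi_m(\rho))\le2D(\rho)+\tfrac32\pi(s),\tag{6}$$
$$A_i(\Phi(\rho))\le2D(\rho)+\tfrac32A_0(\Phi(\rho)).\tag{7}$$

*Proof.* The invariance of $\pi$ gives, for every $j$,
$$J_\pi(g)-J_\pi(B^jg)=\int\pi(dy)B^j(y,dz)\,\psi\Big(\frac{g(z)}{B^jg(y)}\Big).\tag{8}$$
In particular $V_j(\rho)$ is nonincreasing in $j$.

Let $g=\rho k$. Then $\Phi_m(\rho)$ has density $g/\mu(g)$, so that $H(\mu\,|\,\Phi_m(\rho))=J_\mu(g)$ and $\Phi_m(\rho)k=B^mg/\mu(g)$. From (8), (2) and (4),
$$D(\rho)\ge\pi(s)J_\mu(g)+\pi\big(s\,\psi(\mu(g)/B^mg)\big).$$
The first term gives the second inequality in (5). The second term and the inequality in (4) give (6). Next, by (4) and (2),
$$J_\pi(g)\le\pi\big(\psi(g/\mu(g))\big)\le\frac{\pi(s)}\delta\,\mu\big(\psi(g/\mu(g))\big)=\frac{\pi(s)}\delta J_\mu(g),$$
which completes (5).

Finally let $g=\Phi(\rho)k$, and write
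$$A_i(\Phi(\rho))=\int\pi(dy)B^i(y,dz)\,\frac{s(z)}{g(z)}\,\frac{g(z)}{B^ig(y)}.$$
We bound the last ratio by (4), and use $s/g\le1$ and (8). This gives
$$A_i(\Phi(\rho))\le2\big(V_1(\rho)-V_{i+1}(\rho)\big)+\tfrac32A_0(\Phi(\rho)),$$
and (7) follows by monotonicity. ∎

## PARTICLE INTERPRETATIONS

We consider the particle models of Ref.[1].

- In the *repulsive model*, $\xi_n=(\xi_n^1,\dots,\xi_n^N)\in S^N$. Given the past, each particle independently chooses a parent and then moves from the parent's position according to $M'$. With *proportional selection*, the parent is chosen with probability proportional to $G'$. With the *second selection scheme*, particle $i$ is its own parent with probability $G'(\xi_n^i)$, and otherwise uses proportional selection. The estimate of $\mu$ is $\mu_n^N=N^{-1}\sum_i\delta_{\xi_n^i}$.

- The *killed model* is defined in the same way on $E^N$, with $(G,M)$ in place of $(G',M')$. It stops at the first time $\tau^N$ at which all particles lie outside $S$. The estimate of $\mu$ is $\mu_n^N=\sum_iG(\xi_n^i)\delta_{\xi_n^i}/\sum_iG(\xi_n^i)$. For $n\ge\tau^N$, we let $\mu_n^N$ be any fixed element of $\mathcal P(S)$.

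The initial configuration is arbitrary, with at least one particle in $S$. Unless otherwise stated, the results hold for both selection schemes.

The two models can be treated together. In the first, set $W_n^i=1$, $N_n=N_*=N$ and $\tau^N=\infty$. In the second, set
$$W_n^i=G(\xi_n^i),\qquad N_n=N\mu_{n-1}^N(G'),\qquad N_*=\alpha N,\qquad\alpha=\inf_SG'>0 .$$
Let $\mathcal F_n$ be the natural filtration. On $\{\tau^N>n-1\}$, the pairs $(W_n^i,\xi_n^i)$ are independent given $\mathcal F_{n-1}$, and
$$0\le W_n^i\le1,\qquad\sum_i\mathbb E\big(W_n^iv(\xi_n^i)\mid\mathcal F_{n-1}\big)=N_n\,\Phi(\mu_{n-1}^N)(v),\qquad N_n\ge N_*.\tag{9}$$

Let $\beta\le\tau^N$ be the first $n\ge1$ such that $\sum_iW_n^i<N_n/2$. By Chernoff's bound,
$$\mathbb P(\beta=n\mid\mathcal F_{n-1})\le e^{-N_n/8}.\tag{10}$$
We set $\tilde\mu_n=\mu_n^N$ for $n<\beta$, and $\tilde\mu_n=\Phi(\tilde\mu_{n-1})$ for $n\ge\beta$. We also write $\nu_n=\Phi(\tilde\mu_{n-1})$. In the repulsive model $\beta=\infty$, so that $\tilde\mu_n=\mu_n^N$ for all $n$.

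**Lemma 3.** *Suppose that $K=\delta N_*/6\ge20$. Let $v\ge0$ be bounded, and let $b\le w\le b/\delta$ for some constant $b>0$. Then for $n\ge1$*
$$\mathbb E\Big(\frac{\tilde\mu_n(v)}{\tilde\mu_n(w)}\,\Big|\,\mathcal F_{n-1}\Big)\le\frac{\nu_n(v)}{\nu_n(w)}\Big(1+\frac b{K\,\nu_n(w)}\Big).$$

*Proof.* There is nothing to prove on $\{\beta<n\}$. We work on $\{\beta\ge n\}$, conditionally on $\mathcal F_{n-1}$. The variables $X_i=\delta W_n^iw(\xi_n^i)/b$ are independent and lie in $[0,1]$. Their sum $X$ has mean
$$R=\delta N_n\nu_n(w)/b\in[120,N_n].$$
On $\{\beta>n\}$ we have $X\ge\delta N_n/2\ge1$. Hence, for every $i$,
$$\frac1X\le\varphi(X)\le\varphi(X-X_i),\qquad\varphi(x)=\frac1{x+1}+\frac3{(x+1)(x+2)}=\int_0^1\big(1+3(1-u)\big)u^x\,du .$$
By convexity, $\mathbb E u^{X_j}\le1-(1-u)\mathbb EX_j$. Thus $\mathbb Eu^{X-X_i}\le e^{-(1-u)(R-1)}$, and
$$\mathbb E\varphi(X-X_i)\le\frac1{R-1}+\frac3{(R-1)^2}\le\frac1R\Big(1+\frac5R\Big).$$
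Using independence and (9), we obtain
$$\mathbb E\Big(1_{\beta>n}\frac{\tilde\mu_n(v)}{\tilde\mu_n(w)}\Big)\le\frac\delta b\sum_i\mathbb E\big(W_n^iv(\xi_n^i)\big)\,\mathbb E\varphi(X-X_i)\le\frac{\nu_n(v)}{\nu_n(w)}\Big(1+\frac5R\Big).$$
On $\{\beta=n\}$ we have $\tilde\mu_n=\nu_n$. By (10), this event has probability at most $e^{-N_n/8}\le1/N_n\le1/R$. It remains to note that $6/R\le b/(K\nu_n(w))$. ∎

The next theorem is the central estimate of the article.

**Theorem 2.** *Suppose that $N_*\ge120m/\delta$, and put $H_t=\mathbb E\,H(\mu\,|\,\Phi_m(\tilde\mu_t))$. For every $n\ge m+d\log N_*$,*
$$\frac1d\sum_{t\ge0}e^{-|t-n|/d}H_t\le\frac{77\,m}{\delta N_*}.$$
*If the law of $\tilde\mu_t$ does not depend on $t$, then $H_t\le36m/(\delta N_*)$.*

*Proof.* Let $K=\delta N_*/6$ and $\theta=m/K\le1/20$. We introduce the bounded sequences
$$e_t=\mathbb EV_0(\tilde\mu_t),\qquad D_t=\mathbb ED(\tilde\mu_t),\qquad a_t=\max_{i<m}\mathbb EA_i(\nu_t)\le1 .$$

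*Step 1: the entropy created by sampling.* For each $y$, apply Lemma 3 with $v=h$, $w=k_i(\cdot,y)$ and $b=B^is(y)$. Jensen's inequality and integration against $\pi(dy)$ give
$$\mathbb EV_i(\tilde\mu_u)\le\mathbb EV_i(\nu_u)+\frac{\mathbb EA_i(\nu_u)}K\le\mathbb EV_{i+1}(\tilde\mu_{u-1})+\frac{a_u}K\qquad(i<m,\ u\ge1).$$
Chaining these inequalities for $(i,u)=(0,t+m),\dots,(m-1,t+1)$, we get
$$D_t\le e_t-e_{t+m}+\frac1K\sum_{j=1}^ma_{t+j}.\tag{11}$$

*Step 2: the noise is controlled by $\pi(s)$ and the dissipation.* Put $F_j(\rho)=\rho(h_j)\,\pi(s/\rho k_j)$. Then $F_0=A_0$, and $F_j\circ\Phi=F_{j+1}$ by (3). Lemma 3 with $v=h_j$ and $w=k_j(\cdot,y)$ gives
$$\mathbb EF_j(\tilde\mu_u)\le(1+1/K)\,\mathbb EF_{j+1}(\tilde\mu_{u-1}).$$
Since $(1+1/K)^{m-1}\le e^{1/20}\le10/9$, it follows that for $u\ge m$
$$\mathbb EA_0(\nu_u)=\mathbb EF_1(\tilde\mu_{u-1})\le\tfrac{10}9\,\mathbb EF_m(\tilde\mu_{u-m})=\tfrac{10}9\,\mathbb EA_0(\Phi_m(\tilde\mu_{u-m})).$$
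Combining this with (7) and (6), we find
$$a_u\le2D_{u-1}+\tfrac{10}3D_{u-m}+\tfrac52\pi(s)\qquad(u\ge m).\tag{12}$$

*Step 3: summation.* Let $w_t=e^{-|t-n|/d}$, and set
$$\mathcal D=\sum_{t\ge0}w_tD_t,\qquad\Sigma_0=\sum_{t<m}w_t,\qquad\Sigma=\sum_{t\ge0}w_t .$$
Since $m/d\le\delta/8$, we have $w_t\le e^{1/8}w_u$ when $|t-u|\le m$, and $w_t-w_{t-m}\le\delta w_t/8$. By (5), $\delta e_t\le D_t$. Therefore
$$\sum_{t\ge0}w_t(e_t-e_{t+m})=\sum_{t<m}w_te_t+\sum_{t\ge m}(w_t-w_{t-m})e_t\le2\log(1/\delta)\,\Sigma_0+\tfrac18\mathcal D .$$
By (12),
$$\frac1K\sum_{t\ge0}w_t\sum_{j=1}^ma_{t+j}\le e^{1/8}\theta\sum_{u\ge1}w_ua_u\le e^{1/8}\theta\Big(\Sigma_0+\tfrac{16}3e^{1/8}\mathcal D+\tfrac52\pi(s)\Sigma\Big).$$
We insert both estimates in (11), and use
$$\tfrac18+\tfrac{16}3e^{1/4}\theta\le\tfrac12,\qquad\tfrac52e^{1/8}\le3,\qquad2\log(1/\delta)+e^{1/8}\theta\le1/\delta .$$
This gives $\mathcal D\le2\Sigma_0/\delta+6\theta\,\pi(s)\Sigma$. Now $\pi(s)H_t\le D_t$ by (5), and $\pi(s)\ge\delta$. Hence
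$$\sum_{t\ge0}w_tH_t\le\frac{2\Sigma_0}{\delta^2}+\frac{36\,m}{\delta N_*}\,\Sigma .$$
If $H_t$ is constant, letting $n\to\infty$ proves the second assertion. If $n\ge m+d\log N_*$, then $\Sigma_0\le m/N_*$. Since $2/\delta\le d/4$ and $\Sigma\le1+2d\le17d/8$, the first assertion follows. ∎

To pass from the prediction $\Phi_m(\mu_t^N)$ to the particles themselves, we must account for the last $m$ sampling steps.

**Lemma 4.** *For $f:S\to[0,1]$ we have, on $\{t<\tau^N\}$,*
$$\mathbb E\big([\mu_{t+m}^N(f)-\Phi_m(\mu_t^N)(f)]^2\mid\mathcal F_t\big)\le8\Gamma/N_* .$$

*Proof.* We may assume $\Gamma\le N_*$, and we work conditionally on $\mathcal F_t$. Define
$$Z_0=\frac{\mu_t^N}{\mu_t^N(h_m)},\qquad Z_j=\frac{Z_{j-1}(h_1)}{N_{t+j}}\sum_iW_{t+j}^i\,\delta_{\xi_{t+j}^i},$$
with $Z_j=0$ after extinction. Then $Z_j=Z_j(1)\mu_{t+j}^N$. By (9), $Z_j(T^{m-j}v)$ is a martingale for $0\le j\le m$. Write $Y_j$ for this martingale when $v=1$, so that $Y_0=1$.

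If $|v|\le1$, the $j$-th increment has conditional variance at most
$$Z_{j-1}(h_1)^2\,\Phi(\mu_{t+j-1}^N)(h_{m-j}^2)/N_*\le g_{m-j}Y_{j-1}^2/N_* .$$
In particular $\mathbb EY_j^2\le(1+g_{m-j}/N_*)\mathbb EY_{j-1}^2$. It follows that
$$\mathrm{Var}(Z_m(v))\le\prod_{j<m}(1+g_j/N_*)-1\le2\Gamma/N_* .$$
Take $v=f-\Phi_m(\mu_t^N)(f)$, for which $\mathbb EZ_m(v)=0$. The identity
$$\mu_{t+m}^N(v)=Z_m(v)+(1-Z_m(1))\,\mu_{t+m}^N(v)$$
gives $\|\mu_{t+m}^N(v)\|_2\le2\sqrt{2\Gamma/N_*}$. ∎

Pinsker's inequality gives $2(\rho(f)-\mu(f))^2\le H(\mu\,|\,\rho)$ for $0\le f\le1$. Together with Lemma 4 and (10), it yields
$$\mathbb E\big(\mu_{t+m}^N(f)-\mu(f)\big)^2\le\frac{16\,\Gamma}{N_*}+H_t+\mathbb P(\beta\le t),\qquad\mathbb P(\beta\le t)\le te^{-N_*/8}.\tag{13}$$

### Soft and Repulsive Obstacles

**Theorem 3.** *In the repulsive model, for every $N\ge1$, $f:S\to[0,1]$ and $n\ge2m+d\log N$,*
$$\frac1d\sum_{t=n}^{n+d-1}\mathbb E\big(\mu_t^N(f)-\mu(f)\big)^2\le\frac{210\,\kappa}N .$$
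*The chain $\xi_n$ has a unique invariant law. Under this law, $\mathbb E(\mu_n^N(f)-\mu(f))^2\le210\kappa/N$ and, if $N\ge120m/\delta$,*
$$\mathbb E\,H(\mu\,|\,\Phi_m(\mu_n^N))\le\frac{36\,m}{\delta N}.$$

*Proof.* The first bound is trivial if $N<120m/\delta$. Otherwise, use (13) with $\beta=\infty$ and Theorem 2 centered at $n-m$. The weights on the window are at least $1/e$, and $77e\le210$.

In either scheme, a particle is its own parent with probability at least $r/N$. Moreover $M'^m(x,\cdot)\ge\|G'\|^{-m}Q^m(x,\cdot)\ge\delta r^m\mu$ by (1). Hence
$$\mathbb P(\xi_{n+m}\in\cdot\mid\xi_n)\ge\big(\delta\,(r^2/N)^m\big)^N\mu^{\otimes N}.\tag{14}$$
This Doeblin condition gives a unique invariant law. The remaining assertions follow from the first one and from Theorem 2, by starting the chain from this law. ∎

For larger populations we obtain all moments at each single time.

**Theorem 4.** *There are absolute constants $C_0,C$ with the following property. In the repulsive model, for $p\ge2$, $N\ge C_0(p\kappa)^{15}$ and $f:S\to[0,1]$,*
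$$\sup_{n\ge d\log N}\|\mu_n^N(f)-\mu(f)\|_p\le C\sqrt{p\kappa/N}.$$
*With proportional selection, $N\,\mathbb E(\mu_n^N(f)-\mu(f))^2\to\sigma^2(f)$ as $N\to\infty$, uniformly in $n\ge d\log N$ and in the initial configuration.*

*Proof.* We use two inequalities for martingale differences $\Delta_i$ and $q\ge2$. The first follows from Burkholder's square function inequality[15]:
$$\Big\|\sum\Delta_i\Big\|_q\le q\Big(\sum\|\Delta_i\|_q^2\Big)^{1/2}.$$
The second is Theorem 4.1 of Ref.[16]. If $\langle\Delta\rangle$ denotes the sum of the conditional variances, then
$$\Big\|\sum\Delta_i\Big\|_q\le C\Big(\sqrt q\,\|\langle\Delta\rangle\|_{q/2}^{1/2}+q\,\big\|\max_i|\Delta_i|\big\|_q\Big).\tag{15}$$

Let $L=\lceil d\log N\rceil\le9\kappa\log N$. By the Markov property, it suffices to treat $n=L$ and a deterministic initial configuration. If $C_0$ is large enough, then
$$p\kappa^3\sqrt L\le c_0N^{1/4},\tag{16}$$
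with $c_0$ as small as we please.

Put $Z_0=\mu_0^N/\mu_0^N(h)$ and $Z_t=Z_{t-1}(h_1)\mu_t^N$. Then $Z_t(1)$ is $\mathcal F_{t-1}$-measurable, and
$$Z_t(v)-Z_0(T^tv)=\sum_{j=1}^tZ_j(1)\,(\mu_j^N-\nu_j)(T^{t-j}v).\tag{17}$$
We reveal the particles one at a time. For $t\le L$, the right side is then a sum of at most $LN$ martingale differences, and those of generation $j$ are bounded by $2\kappa\|v\|Z_j(1)/N$. With $z=\max_{j\le L}\|Z_j(1)\|_{2p}<\infty$, its $\mathbb L_{2p}$ norm is at most $4p\kappa z\|v\|\sqrt{L/N}$.

Take $v=1$. Since $Z_0(h_t)\le\kappa^2$, (16) gives $z\le\kappa^2+z/2$, that is, $z\le2\kappa^2$. For $t\ge L/2$, Lemma 1 gives $|Z_0(T^tv)-\mu(v)|\le C\kappa^2N^{-4}\|v\|$. Using (16) again, we obtain
$$\|Z_t(v)-\mu(v)\|_{2p}\le N^{-1/4}\|v\|\qquad(L/2\le t\le L).\tag{18}$$

Let $u_j=T^j(f-\mu(f))$. By Lemma 1, $\sum_j\|u_j\|^2\le C\kappa^3$, and $\|u_j\|\le C\kappa N^{-4}$ for $j\ge L/2$. Consider (17) with $t=L$ and $v=u_0$. Its conditional variances satisfy
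$$N\langle\Delta\rangle\le\sum_{j=1}^LZ_j(1)\,\mathbb E\big(Z_j(u_{L-j}^2)\mid\mathcal F_{j-1}\big).$$
We use Hölder's inequality, with (18) for $j\ge L/2$ and the bound on $z$ for $j<L/2$. By Theorem 1 and (16),
$$N\|\langle\Delta\rangle\|_{p/2}\le2\sigma^2(f)+C\kappa^3N^{-1/4}+CL\kappa^6N^{-8}\le C\kappa .$$
Also $p\|\max|\Delta_i|\|_p\le2p\kappa zL^{1/p}/N\le N^{-3/4}$ and $|Z_0(u_L)|\le C\kappa^2N^{-4}$. Hence (15) gives $\|Z_L(u_0)\|_p\le C\sqrt{p\kappa/N}$. Finally,
$$|\mu_L^N(u_0)|\le2|Z_L(u_0)|+1_{Z_L(1)<1/2},$$
and by (18) the indicator has $\mathbb L_p$ norm at most $4N^{-1/2}$. This proves the first assertion.

With proportional selection the particles are conditionally i.i.d., so that
$$N\,\mathbb EZ_L(u_0)^2=NZ_0(u_L)^2+\sum_{j=1}^L\mathbb E\Big[Z_j(1)Z_j(u_{L-j}^2)-\mathbb E\big(Z_j(u_{L-j})\mid\mathcal F_{j-1}\big)^2\Big].$$
By (18), each term with $j\ge L/2$ differs from $\mu(u_{L-j}^2)$ by at most $CN^{-1/4}\|u_{L-j}\|^2$. The other terms are negligible as above, so the limit is $\sigma^2(f)$. It remains to note that
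$$\mu_L^N(u_0)-Z_L(u_0)=(1-Z_L(1))\,\mu_L^N(u_0)$$
has $\mathbb L_2$ norm $O(N^{-3/4})$, by (18) and the first assertion with $p=4$. ∎

We can now state the mean square estimate in the form of Theorem 2 of Ref.[1], for all $N$.

**Corollary 1.** *There is $d_*<\infty$, depending only on $(m,r,\delta)$, such that in the repulsive model, for all $N\ge1$ and $f:S\to[0,1]$,*
$$\sup_{n\ge d_*\log N}\mathbb E\big(\mu_n^N(f)-\mu(f)\big)^2\le C\kappa/N .$$
*Under $(G',M')_m$ the right side is at most $Cm/(\varepsilon r^mN)$. The choice $f=G'$ gives the same bound for the estimate $\mu_n^N(G')$ of $\lambda$.*

*Proof.* The case $N=1$ is trivial. We have $\kappa\le\bar\kappa=mr^{-m}+m/\delta$, so Theorem 4 covers $N\ge C_0(2\bar\kappa)^{15}$. For the remaining $N$, (14) provides a time $n_0(m,r,\delta)$ after which the law of $\xi_n$ is within $1/N$ of equilibrium in total variation. We apply Theorem 3 and take $d_*=\max(d,n_0/\log2)$. ∎

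### Soft and Hard Obstacles

The killed model does not require $G'$ or $M'$ to be computed. For this model, Theorem 3 of Ref.[1] has a constant that grows exponentially with time when $\lambda<1$, and Corollary 4 there gives convergence without a rate. The following estimate holds on exponentially long horizons.

**Theorem 5.** *In the killed model, let $\alpha=\inf_SM(G)$ and suppose that $\alpha N\ge1$. For $f:S\to[0,1]$ and $n\ge2m+d\log(\alpha N)$,*
$$\frac1d\sum_{t=n}^{n+d-1}\mathbb E\big(\mu_t^N(f)-\mu(f)\big)^2\le\frac{210\,\kappa}{\alpha N}+(n+d)\,e^{-\alpha N/8}.$$
*In particular, the left side is at most $216\kappa/(\alpha N)$ as long as $n+d\le e^{\alpha N/16}$.*

*Proof.* The bound is trivial if $\alpha N<120m/\delta$. Otherwise, average (13) over $n-m\le t<n-m+d$ and apply Theorem 2 centered at $n-m$. The last assertion uses $e^{-x/16}\le6/x$. ∎

For $f:E\to[0,1]$ and $t<\tau^N$, the unweighted average $N^{-1}\sum_if(\xi_{t+1}^i)$ has conditional mean $\mu_t^N(Mf)$ and conditional variance at most $1/(4N)$. On the survival event, Theorem 5 therefore also controls the estimates of $\mu M$ and of $\lambda=\mu M(G)$, with an additional term $1/(4N)$.

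### Lower Bounds

Every pair $(G',M')$ on a set $S$ comes from a medium with one hard obstacle $\partial$. It suffices to take $G=1_S$ and $M(x,\cdot)=G'(x)M'(x,\cdot)+(1-G'(x))\delta_\partial$.

**Theorem 6.** *Let $m\ge1$, and consider proportional selection.*

*(i) Let $\delta\le1/2$ and $\alpha\in(0,1]$. There is a medium with $G'\equiv\alpha$ that satisfies both assumptions with $r=1$ and $\varepsilon=\delta$, and has the following property. For some indicator function $f$, a suitable initial configuration, and all $n$ and $N$, we have in both models*
$$\mathbb E\big([\mu_n^N(f)-\mu(f)]^2\mid\tau^N>n\big)\ge\max\Big\{\frac1{34}\min\Big(1,\frac m{\delta N_*}\Big),\ \frac14e^{-5\delta n/m}\Big\}.$$

*(ii) Let $\varepsilon\le1/2$ and $r\in(0,1]$. There are a finite medium satisfying $(G',M')_m$ and an indicator function $f$ such that $\sigma^2(f)\ge c\,\varepsilon^{-1}r^{-m}$.*

In (i) we have $\kappa\le2m/\delta$. The first term thus matches Theorems 3 and 5 up to an absolute factor, and the second shows that the coefficient of $\log N$ in the burn-in must be at least of order $m/\delta$. By Theorem 4, (ii) shows that the powers of $\varepsilon$ and $r$ in Corollary 1 are optimal. The two-state chain in (i) was used in Ref.[4] to bound the forgetting time from below.

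*Proof.* (i) Let $S=\{-1,1\}$ and $\chi(x)=x$. Let $M'=P$ be the symmetric kernel with $P\chi=\omega\chi$, where $\omega>0$ and $\omega^m=(1-\delta)/(1+\delta)$. The two entries of each row of $P^m$ have ratio $\delta$, the law $\mu$ is uniform, and
$$1-\omega^2\le2\log(1/\omega)\le5\delta/m.\tag{19}$$
Start all particles at $1$, and let $v_n=\mathbb E(\mu_n^N(\chi)^2\mid\tau^N>n)$.

At each step, the number $I$ of particles in $S$ is independent of the past. It equals $N$ in the repulsive model and is binomial with parameters $(N,\alpha)$ in the killed model. Given $I$ and the past, these particles are i.i.d. with law $\mu_{n-1}^NP$. Hence
$$v_0=1,\qquad v_n=q+(1-q)\,\omega^2v_{n-1},\qquad q=\mathbb E(1/I\mid I\ge1)\ge\frac1{\mathbb E(I\mid I\ge1)}\ge\frac1{1+N_*}.$$
By induction, $v_n\ge\omega^{2n}$ and $v_n\ge q/(q+1-\omega^2)$. We conclude by (19), with $f=(1+\chi)/2$.

(ii) Let $S=\{-1,1\}\times\{0,\dots,m\}$. The first coordinate $x$ moves according to $P$, defined with $\varepsilon$ in place of $\delta$. Independently, the second coordinate $y$ jumps to $m$ with probability $u$, and otherwise moves to $(y-1)^+$. After $m$ steps its law does not depend on its starting point. We set $G'=1$ if $y\ge1$ and $G'=r$ if $y=0$. Then $(G',M')_m$ holds. We choose
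$$z=\frac m{(m+1)r},\qquad\frac1u=\sum_{j<m}z^j+(m+1)z^m\ \ge\ \frac m{e\,r^m}.$$

Under $\mu$, the first coordinate is uniform and independent of the second, and
$$\mu(y=m-j)=uz^j\quad(j<m),\qquad\mu(y=0)=(m+1)uz^m,\qquad\lambda=(1-u)/z .$$
Indeed, the equations $\mu Q=\lambda\mu$ at the levels $y<m$ are checked directly. Their sum gives $\mu(G')=\lambda$, which is the equation at level $m$.

We have $T^j\chi(x,y)=\omega^jx\,h_j(y)$. Let $U_j$ be the $T^j$-mass of the paths of the second coordinate from $m$ to $m$. Since $T(y,m)=u\,h_1(y)$, we have $U_j=u\,h_j(m)$ for $j\ge1$. Moreover, $U$ is the renewal sequence of the first return weights
$$p_j=\frac u\lambda\,z^{j-1}r^{(j-m)^+}\qquad(j\ge1).$$
These weights sum to $\mu(G')/\lambda=1$. Their mean is at most $2m+1\le3m$, because $rz=m/(m+1)$. With $\theta=\omega^2$, Jensen's inequality gives $\hat p:=\sum_jp_j\theta^j\ge\theta^{3m}$. Hence
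$$\sum_{j\ge1}\theta^jU_j=\frac{\hat p}{1-\hat p}\ge\frac{\theta^{3m}}{3m(1-\theta)}.$$
Keeping only the level $y=m$, and using the Cauchy–Schwarz inequality, we get
$$\sigma^2(\chi)=\sum_{j\ge0}\theta^j\mu(h_j^2)\ge\frac1u\sum_{j\ge1}\theta^jU_j^2\ge\frac{1-\theta}u\Big(\sum_{j\ge1}\theta^jU_j\Big)^2\ge\frac{\theta^{6m}}{9m^2u(1-\theta)}.$$
Finally $\theta^{6m}\ge3^{-12}$, and $1-\theta\le5\varepsilon/m$ by (19). The lower bound on $1/u$ gives the result for $f=(1+\chi)/2$. ∎
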